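# The form of Pareto optimal contracts for acquiring information

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent with limited capacity privately acquires information and takes a decision for a principal. States and decisions are finite, and both parties are risk-neutral and have limited liability. Clark and Reggiani (2021) decompose optimal contracts into a multiple of output, a state-dependent transfer, and a distortion, assuming an interior solution and a strictly convex cost. We prove the decomposition for every Pareto optimal contract, at every outcome that occurs, under regularity conditions on the cost alone. Mutual information satisfies these conditions. We then show that: 1) under mutual information, optimal contracts are linear up to the liability limits, and the conditions for a distorted contract are also sufficient once the frequency of each decision is fixed; 2) with three or more states, at any single prior, no other smooth posterior separable cost always gives this form, while with two states all of them do; 3) the piece rate in the principal's preferred contract can fall as capacity rises; and 4) checking Pareto optimality under mutual information is coNP-hard.

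## 1 Introduction

An investor who cannot watch her adviser do research can pay him only according to what he buys and how the market then moves. If the adviser could bear losses, she would sell him the portfolio. When he cannot, rewarding careful research leaves him a rent, and the contract must weigh this rent against the quality of his decisions.

Clark and Reggiani (2021), henceforth CR, propose that the resulting payment for decision $d$ in state $\theta$ has three parts:
$$b(d,\theta)=\alpha y(d,\theta)-\beta(\theta)-\gamma(d,\theta).$$
Here $y$ is output, $\alpha$ is a piece rate, and the distortion $\gamma$ is built from the Hessian of the cost of information. They also assert that $\alpha$ increases with the agent's capacity, and that $\gamma$ reduces to a decision-dependent transfer exactly when the cost is mutual information.

Their proof of the decomposition assumes a strictly convex cost, a positive probability for each decision in each state, and a capacity constraint that does not bind. A separate reduction handles binding capacity for one optimal contract, and for all of them under a further continuity assumption. These hypotheses are restrictive. A cost that respects Blackwell's order is constant on uninformative experiments, so it cannot be strictly convex. The remaining hypotheses concern the unknown solution.

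Our main result, Proposition 1, removes all of them. It covers every Pareto optimal contract when the cost is *regular*: convex, monotone under pooling of signals, smooth where the agent might choose, and curved in directions that change his posteriors. Decisions may go unused, posteriors may rule out states, the Hessian may be singular, and capacity may bind.

Under mutual information the agent is promised $\alpha y(d,\theta)-\beta(\theta)-\hat\gamma(d)$, and the promise is cut off at the liability limits. The charge $\hat\gamma(d)$ is the fair premium for this protection (Proposition 2). Among smooth posterior separable costs, this contract form characterizes mutual information when there are at least three states. It places no restriction on the cost when there are two (Proposition 3).

To see why capacity can weaken incentives, take CR's example with the stakes $L$ left free. The prior probability of $\theta_2$ is $1/3$, and CR set $L=5$.

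| $y(d,\theta)$ | $\theta_1$ | $\theta_2$ |
|---|---|---|
| $d_1$ (risky) | $0$ | $2L$ |
| $d_2$ (safe) | $L$ | $L$ |

An adviser with little capacity seldom buys the risky asset. His rent depends on how confident he must be when he buys, and hardly at all on how often he buys. The rent is therefore a fixed cost, which gives increasing returns to capacity. For large stakes and capacities of order $1/L$, the piece rate in the investor's preferred contract falls as capacity rises (Proposition 4). Such fixed costs also make Pareto optimality hard to check when there are many states and decisions (Proposition 5).

**Related literature.** The study of delegated expertise goes back to Demski and Sappington (1987). Our model, the decomposition, the Hessian formula and its calculation for mutual information are due to CR. For the converse, CR observe that a certain algebraic form of the Hessian forces Shannon entropy. They do not derive that form from optimal contracts. Clark (2024) restates the capacity reduction and the monotonicity claim for general hidden actions, and relates the piece rate to a capacity multiplier in a model without liability limits.

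Whitmeyer and Zhang (2023) and Sharma, Tsakas and Voorneveld (2025) find the cheapest contract that induces a given experiment under posterior separable costs. The latter also bound the number of signals in the principal's optimal experiment. Xia (2025) treats implementation with more general costs and noisy evidence about the state. We use the cheapest contract as a tool. Our subject is the relation between pay and output along the whole Pareto frontier, with two liability limits and a capacity constraint.

Hébert (2018) derives debt from a Kullback–Leibler cost when the agent controls the distribution of output. The truncation in Proposition 2 has the same origin. Carroll (2019) obtains contracts that forbid some decisions and are linear on the rest from a concern for robustness.

Caplin, Dean and Leahy (2022) characterize the Shannon cost through a decision maker's choices, whereas Proposition 3 does so through optimal contracts. Its first step adapts the classical argument that, with three or more states, only the logarithmic scoring rule is local (Shuford, Albert and Massengill 1966; Savage 1971).

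## 2 Model

There are finite sets of decisions $D$ and states $\Theta$, a prior $\pi$ with full support, and an output function $y:D\times\Theta\to[0,\infty)$.

As in CR, signals are labelled by the decisions they lead to. An *experiment* is thus a distribution $p$ on $D\times\Theta$ with marginal $\pi$. Write $p_d$ for the row $p(d,\cdot)$, $p(d)$ for its sum, and $p(\theta|d)$ for the posterior. Decision $d$ is *used* if $p(d)>0$, and $S(p)$ is the set of used decisions. The outcome $(d,\theta)$ *occurs* if $p(d,\theta)>0$. An experiment is *uninformative* if all its posteriors equal $\pi$.

A *contract* is an array $b$ with $0\le b\le y$. The agent has a cost function $c$ and a capacity $k\in(0,\infty]$. A profile $(b,p)$ is *feasible* if $b$ is a contract and $p$ maximizes $E_p[b]-c(p)$ subject to $c(p)\le k$. The agent's utility, the principal's utility and welfare are
$$U=E_p[b]-c(p),\qquad V=E_p[y-b],\qquad W=U+V.$$
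A feasible profile is *Pareto optimal* if no feasible profile raises one of $U,V$ without lowering the other. We call $p$ an *unconstrained best response* to a real array $b$ if it maximizes $E_p[b]-c(p)$ over all experiments.

**Regular costs.** The cost $c$ is *regular* if the following hold.

- **(R1)** It takes values in $[0,\infty]$, is convex and lower semicontinuous, and vanishes at uninformative experiments. It does not rise when one decision is merged into another.
- **(R2)** Let $p$ be an unconstrained best response to some array. On the experiments that use only $S(p)$, the cost agrees near $p$ with a $C^2$ function on an open subset of $\mathbb R^{S(p)\times\Theta}$. We write $\nabla c$ for its gradient and $H$ for its Hessian at $p$.
- **(R3)** Let such a $p$ be informative. If $\sum_d\phi(d,\theta)=0$ for every $\theta$ and $\phi\cdot H\phi\le0$, then each row $\phi_d$ is a multiple of $p_d$.

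Condition (R3) lets the cost be flat in directions that only reweight the posteriors.

**Smooth posterior separable costs.** These have the form $c(p)=\sum_d p(d)f(p(\cdot|d))$, where $f$ is convex and lower semicontinuous on $\Delta(\Theta)$ and $f(\pi)=0$. On the interior of the simplex, $f$ is $C^2$ with a positive definite Hessian along the simplex. At the boundary we require one of two things:

- these properties extend to a neighborhood of the simplex, as for the quadratic cost; or
- at each boundary point, $f$ is infinite or has slope $-\infty$ toward $\pi$, as for mutual information.

Subtracting an affine function, we may assume that $f$ is minimized at $\pi$. Put $|z|=\sum_\theta z_\theta$ and $F(z)=|z|f(z/|z|)$, with $F(0)=0$. Then $c(p)=\sum_dF(p_d)$ and $\nabla F(\pi)=0$.

These costs are regular. The function $F$ is convex and homogeneous of degree one, hence subadditive, which gives (R1). Condition (R2) is immediate in the first boundary case. In the second, every best response has interior posteriors, since otherwise mixing in the experiment $p(d)\pi(\theta)$ would lower the cost at an infinite rate. Finally, $H$ has diagonal blocks $\nabla^2F(p_d)$ and is zero elsewhere. Each block is positive semidefinite with kernel spanned by $p_d$, which gives (R3).

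## 3 Results

**Summary of results.** The difficulty is that the constraints of the contracting problem can be degenerate, so Lagrange multipliers need not exist in the usual sense. We avoid assuming a constraint qualification by using two economic facts. An agent who acquires information never uses a decision for which he is unpaid. And utility can be passed to the agent without lowering welfare, by mixing his contract with output.

**The agent's problem.**

**Lemma 1.** *Let $c$ be regular.*

*(a) If $(b,p)$ is feasible, then $p$ is an unconstrained best response to $b/s$ for some $s\ge1$, with $s=1$ if $c(p)<k$. In particular, $(b/s,p)$ is feasible.*

*(b) Suppose $b\ge0$ vanishes on decisions outside a nonempty set $S$. An experiment that is best among those using only $S$ is an unconstrained best response to $b$.*

*(c) If an informative $p$ is an unconstrained best response to $b\ge0$, then each used decision has a positive payment at some outcome that occurs.*

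*Proof.* For (a), uninformative experiments cost $0<k$. Apply Theorem A.1 of the appendix on the set where $c$ is finite, and put $s=1+\mu$. If $k=\infty$, take $s=1$.

For (b), merging the decisions outside $S$ into one in $S$ neither lowers pay nor raises cost.

For (c), suppose that the used decision $d$ is never paid. Let $p'$ merge $d$ into another used decision $d'$. Then $p'$ is also optimal, so $c$ is affine between $p$ and $p'$. Thus $\phi=p'-p$ satisfies $\phi\cdot H\phi=0$. By (R3), $\phi_{d'}=p_d$ is a multiple of $p_{d'}$. Since $d'$ was arbitrary, all posteriors coincide and $p$ is uninformative, a contradiction. ∎

**Passing utility to the agent.** Let $v(b)$ be the agent's maximized utility under contract $b$. It is continuous and nondecreasing in $b$. Together with lower semicontinuity of $c$, this shows that the feasible profiles form a compact set on which $U=v(b)$ and $V$ are continuous.

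**Lemma 2.** *Let $c$ be regular and $(b,p)$ Pareto optimal. No feasible profile $(b',p')$ has both $V'>V$ and $W'>W$.*

*Proof.* Suppose one does. Then $v(b')<U\le v(y)$. Choose $t\in(0,1]$ so that the contract $b''=(1-t)b'+ty$ has $v(b'')=U$, and let $p''$ be the agent's choice under it.

His objective under $b''$ is $1-t$ times his objective under $b'$, plus $t$ times welfare. The first term is maximized at $p'$, so $W''\ge W'>W$. Hence $(b'',p'')$ gives the agent $U$ and the principal more than $V$, a contradiction. ∎

**The decomposition.**

**Proposition 1.** *Let $c$ be regular and $(b,p)$ Pareto optimal. If $p$ is uninformative, then $b$ depends only on the state at the outcomes that occur.*

*If $p$ is informative, there are numbers $\alpha\ge\nu\ge0$, a transfer $\beta:\Theta\to\mathbb R$, and multipliers $\lambda:S(p)\times\Theta\to\mathbb R$ such that, at every outcome that occurs,*
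$$b(d,\theta)=\alpha y(d,\theta)-\beta(\theta)-\gamma(d,\theta),\qquad \gamma=H(\nu p-\lambda).\tag{1}$$
*The multipliers satisfy*
$$\lambda>0\Rightarrow b=0,\qquad \lambda<0\Rightarrow b=y,\qquad \sum_d\lambda(d,\theta)=\nu\pi(\theta).\tag{2}$$
*Moreover $\alpha=1$ if $c(p)<k$, and one of the following holds.*

*(i) The contract is undistorted: $\nu=0$, $\lambda=0$ and $\gamma=0$.*

*(ii) The contract is distorted: $0<\nu\le\alpha\le1$, the experiment $p$ is an unconstrained best response to $b$, and in every state the agent's liability limit binds for some used decision.*

Written in conditional probabilities and with $\nu=1-\xi$, the expression for $\gamma$ is CR's formula.

*Proof.* Take $s$ from Lemma 1(a), and put $\hat b=b/s$ and $S=S(p)$. All arrays in this proof are indexed by $S\times\Theta$. The agent's first-order conditions give $\rho\in\mathbb R^\Theta$ such that
$$g:=\rho+\nabla c(p)\ge\hat b,\quad\text{with equality at outcomes that occur.}$$

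If $p$ is uninformative, all outcomes in $S\times\Theta$ occur and $p$ minimizes $c$. Then $\nabla c(p)$, and hence $b$, depends only on the state. From now on let $p$ be informative.

*Step 1: a family of feasible profiles.* For $(p',\rho')$ near $(p,\rho)$, put $g'=\rho'+\nabla c(p')$. Require $\sum_dp'_d=\pi$ and $c(p')\le k$. At each outcome, require the pair $(p',g')$ to lie in the closed set given by the following table.

| Outcome | Set containing $(p',g')$ |
|---|---|
| $p>0$ | $\mathbb R\times[0,y]$ |
| $p=0,\ g>0$ | $\{0\}\times\mathbb R$ |
| $p=0,\ g=0,\ y>0$ | $\mathbb R_+^2$ |
| $p=0,\ g=0,\ y=0$ | $\{(t_1,t_2)\in\mathbb R^2_+:t_1t_2=0\}$ |

Define $b'=g'$ where $p'>0$. Set $b'=0$ everywhere else, including on decisions outside $S$. Close to $(p,\rho)$, the requirements imply that $p'\ge0$, that $0\le b'\le y$, and that $b'\le g'$ with equality where $p'>0$.

By convexity, $p'$ is then best against $b'$ among experiments using only $S$. By Lemma 1(b), $(b',p')$ is feasible. It has $V'=p'\cdot(y-g')$ and $W'=p'\cdot y-c(p')$.

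*Step 2: multipliers.* Consider maximizing a number $z$ subject to these requirements and to $V'\ge V+z$ and $W'\ge W+z$. By Lemma 2, $(p,\rho,0)$ is a local solution.

Theorem A.2 gives multipliers $\nu,\omega,\eta\ge0$, $\tau$, $\zeta$ and $\lambda$, not all zero, for which
$$\nu V'+\omega W'-\eta c(p')-\sum_{d,\theta}\tau(\theta)p'(d,\theta)+\zeta\cdot p'+\lambda\cdot g'$$
is stationary at $(p,\rho)$. Stationarity in $z$ makes the weight on the objective equal to $a:=\nu+\omega$.

We have $\eta=0$ if $c(p)<k$. We have $\nu=0$ if $s>1$, because $E_p[b]>0$ by Lemma 1(c), so the constraint on $V'$ is then slack. The normal cones to the four sets in the table show that, at each outcome,
$$\zeta p=0,\qquad \zeta\lambda\ge0,\qquad \lambda>0\Rightarrow g=\hat b=0,\qquad \lambda<0\Rightarrow g=\hat b=y.\tag{3}$$

Put $\phi=\nu p-\lambda$. Stationarity in $\rho'$ and in $p'$ reads
$$\sum_d\phi(d,\theta)=0,\qquad ay-(a+\eta)g-H\phi+\zeta=\tau-(\omega+\eta)\rho.\tag{4}$$
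The right side of the second equation depends only on the state.

*Step 3: if $\nu=0$, then $\lambda=0$.* Here $\phi=-\lambda$. Take the inner product of the second equation in (4) with $\phi$. The right side vanishes by the first equation, so
$$\phi\cdot H\phi=-a\,\lambda\cdot(y-g)+\eta\,\lambda\cdot g-\lambda\cdot\zeta.$$
Each of the three terms is nonpositive by (3). By (R3), $\lambda_d=t_dp_d$ for some numbers $t_d$, and (4) gives $\sum_dt_dp(d)=0$.

If $\lambda\ne0$, some $t_d$ is therefore positive. By (3), $\hat b$ then vanishes at every outcome of decision $d$ that occurs. This contradicts Lemma 1(c).

*Step 4: normalization.* Suppose $a+\eta=0$. Then $\nu=\omega=\eta=0$, Step 3 gives $\lambda=0$, and (4) gives $\zeta(d,\theta)=\tau(\theta)$. Each state has an outcome that occurs, and there $\zeta=0$. So all multipliers vanish, a contradiction.

We may therefore scale the multipliers so that $a+\eta=1$. At outcomes that occur, (4) becomes $\hat b=ay-\beta_0-H\phi$, where $\beta_0$ depends only on the state.

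If $\nu=0$, then $\phi=0$, and (i) holds with $\alpha=sa$ and $\beta=s\beta_0$. If $\nu>0$, then $s=1$, and (1) and (2) hold with $\alpha=a\in[\nu,1]$. The last part of (2) puts a positive multiplier in each state, which gives (ii). Finally, $c(p)<k$ implies $s=1$ and $\eta=0$, so $\alpha=1$. ∎

## 4 The distortion under particular costs

Call a contract *truncated linear* with piece rate $\alpha$ if, for some $\beta$ and $\hat\gamma$ and at every outcome that occurs,
$$b=\min\{y,\max\{0,\ell\}\},\qquad \ell(d,\theta)=\alpha y(d,\theta)-\beta(\theta)-\hat\gamma(d).\tag{5}$$
This is the sense in which CR describe the distortion as a decision-dependent transfer.

**Mutual information.** Let $c=\kappa I$, where $\kappa>0$ and $I(p)=E_p[\log(p(\theta|d)/\pi(\theta))]$. The agent's first-order condition on used decisions is (Matějka and McKay 2015)
$$b(d,\theta)=\rho(\theta)+\kappa\log\frac{p(\theta|d)}{\pi(\theta)},\qquad\text{so that}\qquad E_p[b]=E_\pi[\rho]+c(p).\tag{6}$$
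The *cheapest contract* for an experiment with interior posteriors pays nothing for unused decisions and satisfies (6) with
$$\rho(\theta)=\max_{d\in S(p)}\kappa\log\frac{\pi(\theta)}{p(\theta|d)}\ge0.\tag{7}$$
By Lemma 1, every contract that induces $p$ pays at least this much at every outcome. The cheapest contract itself induces $p$ whenever it is at most $y$ and $c(p)\le k$.

**Proposition 2.** *Let $c=\kappa I$.*

*(a) Every Pareto optimal contract is truncated linear. If $p$ is informative, then (5) holds with the $\alpha$ and $\beta$ of Proposition 1, and for all used $d$ and all $\theta$,*
$$E_p[b-\ell\mid d]=\hat\gamma(d),\qquad E_p[b-\ell\mid\theta]=\kappa\nu.\tag{8}$$

*(b) Conversely, let $(b,p)$ be feasible, with $p$ an unconstrained best response to $b$. Suppose that (5) and the second equation of (8) hold with $0\le\nu\le\alpha\le1$, and that $\alpha=1$ or $c(p)=k$. Then every feasible $(b',p')$ with $p'(d)=p(d)$ for all $d$ satisfies*
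$$\nu(V'-V)+(\alpha-\nu)(W'-W)\le-\kappa\,\mathrm{KL}(p'\|p),\tag{9}$$
*where $\mathrm{KL}(p'\|p)=E_{p'}[\log(p'/p)]$. In particular, no such profile is a Pareto improvement.*

*Proof.* (a) For uninformative $p$, take $\alpha=0$ and $\hat\gamma=0$. Otherwise, the entries of $\nabla^2F(p_d)$ are $\kappa(\mathbf 1_{\theta=\theta'}/p(d,\theta)-1/p(d))$. Hence (1) gives
$$\gamma(d,\theta)=\hat\gamma(d)-\frac{\kappa\lambda(d,\theta)}{p(d,\theta)},\qquad \hat\gamma(d)=\frac{\kappa}{p(d)}\sum_{\theta'}\lambda(d,\theta').\tag{10}$$
So $b-\ell=\kappa\lambda/p$, and (5) and (8) follow from (2).

(b) Scaling down $b'$ as in Lemma 1(a) weakly raises $V'$ and preserves $W'$. We may therefore assume that both profiles satisfy (6), with vectors $\rho$ and $\rho'$. Put $\Delta=\rho'-\rho$, so that $E_\pi[\Delta]=U'-U$. Since the decision frequencies agree,
$$p'=p\,e^{(b'-b)/\kappa}e^{-\Delta/\kappa}.$$

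Let $w=b-\ell$. Where $w>0$ we have $b=0\le b'$, and where $w<0$ we have $b=y\ge b'$. Hence $we^{(b'-b)/\kappa}\ge w$, and
$$E_{p'}[w]\ge\kappa\nu E_\pi[e^{-\Delta/\kappa}]\ge E_p[w]-\nu(U'-U).$$

By (6), $E_{p'}[b]-c(p')=U-\kappa\,\mathrm{KL}(p'\|p)$. Also $\alpha y=b-w+\beta+\hat\gamma$, and $\beta+\hat\gamma$ has the same mean under $p$ and $p'$. Therefore
$$\big(\alpha E_{p'}[y]-c(p')\big)-\big(\alpha E_p[y]-c(p)\big)\le\nu(U'-U)-\kappa\,\mathrm{KL}(p'\|p).$$
Adding the inequality $(1-\alpha)(c(p')-c(p))\le0$ turns the left side into $\alpha(W'-W)$. This rearranges to (9).

A Pareto improvement has $V'\ge V$ and $W'>W$. Then (9) forces $p'=p$, which contradicts $W'>W$. ∎

The difference $b-\ell$ is what the agent gains from the liability limits. By (8), each decision is charged its expected gain, and the transfer $\beta$ equalizes the expected gain across states. For a distorted contract this gain is positive, so in every state some promised payment is strictly negative. This corrects the rule $\beta(\theta)=\min_d\{\alpha y(d,\theta)-\hat\gamma(d)\}$ in Section 4 of CR, under which no promised payment is negative.

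**Other posterior separable costs.**

**Proposition 3.** *Fix a prior, a capacity $k>0$ and a smooth posterior separable cost $c$.*

*(a) If there are two states, every Pareto optimal contract is truncated linear, with a piece rate in $[0,1]$ whenever $c(p)<k$.*

*(b) Suppose there are at least three states and $c$ is not a multiple of mutual information. Then there is a problem with three decisions and a point of its Pareto frontier with the following property. Every feasible profile attaining that point has $c(p)<k$, and its contract is not truncated linear for any piece rate $\alpha\le1$.*

With Propositions 1 and 2(a), part (b) characterizes mutual information.

*Proof.* (a) Uninformative experiments are treated as before. With two states, a positive semidefinite matrix with kernel spanned by $p_d$ is determined up to a positive factor. So for each decision with an interior posterior, (10) holds with some $\kappa_d>0$ in place of $\kappa$, and (5) follows. A decision with a degenerate posterior has only one outcome that occurs, and we choose $\hat\gamma(d)$ to make $\ell=b$ there.

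(b) Write $u=\nabla F$, and $F_{ij}$ for the second derivatives of $F$. The map $u$ is homogeneous of degree zero, $u(\pi)=0$, and $F_{ii}>0$. For an interior belief $x$,
$$z\cdot u(x)\le F(z),\quad\text{with equality exactly when $z\ge 0$ is a multiple of $x$.}\tag{11}$$
Consider the following condition on interior beliefs $x$ and states $i$:
$$u_i(x)<0\ \Longrightarrow\ F_{ij}(x)\text{ is the same for all }j\ne i.\tag{12}$$
Step 1 shows that (12) must fail. The other steps build the problem from a failure.

*Step 1: condition (12) implies mutual information.* Consider a slice of interior beliefs on which $x_i$ is fixed. By (12), $u_i$ is locally constant on the slice wherever it is negative. The slice is connected, so $u_i$ is constant on it if it is negative anywhere on it.

Since $F_{ii}>0$, we have $u_i(\pi-te_i)<0$ for $0<t<\pi_i$. After normalization, these points meet every slice with $x_i<\pi_i$. Hence $u_i(x)=f_i(x_i)<0$ whenever $x_i<\pi_i$, for a $C^1$ function $f_i$ that tends to $0$ at $\pi_i$.

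Differentiating $u_i(z)=f_i(z_i/|z|)$ gives $F_{ij}(x)=-x_if_i'(x_i)$ for $j\ne i$. With at least three states, any positive numbers $r<\pi_i$ and $t<\pi_j$ are the $i$th and $j$th coordinates of an interior belief. Symmetry of the Hessian then gives $rf_i'(r)=tf_j'(t)$. These expressions therefore equal one constant $\kappa$. So $f_i(r)=\kappa\log(r/\pi_i)$, and $\kappa>0$.

Let $G(z)=F(z)-\kappa\sum_iz_i\log(z_i/(\pi_i|z|))$. We have shown that $\partial_iG(z)=0$ whenever $z_i\le\pi_i|z|$. Given a positive vector $z$, follow the path $z_i(t)=\max\{z_i,t\pi_i\}$ from $t=0$ until it reaches a multiple of $\pi$. Since $|z(t)|\ge t$, each moving coordinate satisfies $z_i(t)\le\pi_i|z(t)|$.

Thus $G$ is constant along the path, and it vanishes at the end. So $G=0$ in the interior. A closed convex function is determined by its interior values, and hence $c=\kappa I$.

*Step 2: a test experiment.* By Step 1 there are an interior belief $x^1$ and distinct states $i,j,l$ with $u_i(x^1)<0$ and $F_{ij}(x^1)\ne F_{il}(x^1)$.

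The range of $\nabla^2F(x^1)$ is the orthogonal complement of $x^1$, which contains $e_i/x^1_i-\mathbf 1$. So there is a nonempty open set of beliefs $x^2$ with
$$u_i(x^2)>u_i(x^1),\qquad u_\theta(x^2)<u_\theta(x^1)\quad\text{for }\theta\ne i.$$
Choose $x^2$ in this set so that $x^1,x^2,\pi$ are linearly independent and no $u_\theta(x^2)$ is zero. The excluded sets are closed and have empty interior, because $|\Theta|\ge3$ and $F_{\theta\theta}>0$.

Choose $\sigma>0$ and a compact neighborhood $Q$ of $\pi$ in the interior such that, for every $x^3\in Q$:

- $u_i(x^3)>u_i(x^1)$; and
- each $u_\theta(x^2)-u_\theta(x^3)$ has the sign of $u_\theta(x^2)$ and absolute value at least $\sigma$.

Then $u_\theta(x^d)$ has a unique minimizer $d(\theta)\in\{1,2,3\}$, independent of $x^3$. We have $d(\theta)=1$ exactly when $\theta=i$. Let $M$ strictly exceed every $|u_\theta|$ on $Q\cup\{x^1,x^2\}$.

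Let $p^0$ have rows $\epsilon_1x^1$, $\epsilon_2x^2$ and $\pi-\epsilon_1x^1-\epsilon_2x^2$. Fix $\epsilon_2>0$ so small that, for all $\epsilon_1\in(0,\epsilon_2]$, this is an experiment with $c(p^0)<k$ and third posterior $x^3\in Q$. For $p$ near $p^0$, define
$$R(p)=-\sum_\theta\pi(\theta)\,u_\theta(p_{d(\theta)}),\qquad \Gamma=\nabla R(p).$$

At $p^0$, rows 2 and 3 of $\Gamma$ are bounded uniformly in $\epsilon_1$, while $\Gamma(1,\theta)=-\pi_iF_{i\theta}(x^1)/\epsilon_1$. We can therefore fix $B$, and then $\epsilon_1$, so that at $p^0$ and hence near it,
$$|\Gamma(d,\theta)|<B\ \ (d=2,3),\qquad |\Gamma(1,j)-\Gamma(1,l)|>4B+12BM/\sigma.\tag{13}$$

*Step 3: Pareto optimal profiles near the test experiment.* Let $y(d,\theta)=u_\theta(x^d)+M>0$. Welfare equals
$$M+\sum_d\big(p_d\cdot u(x^d)-F(p_d)\big).$$
By (11) and the linear independence of $x^1,x^2,x^3$, it is maximized only at $p^0$, where it equals $M$.

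For $\delta\in(0,1)$, let $(b^\delta,p^\delta)$ be any feasible profile maximizing $W-\delta U=V+(1-\delta)U$. It is Pareto optimal. Comparing it with $(y,p^0)$ and using $U\ge0$ shows that its welfare is at least $(1-\delta)M$. Welfare is upper semicontinuous, so $p^\delta\to p^0$ as $\delta\to0$, for any choice of maximizers.

Every $p$ near $p^0$ has $c(p)<k$ and positive entries. So a contract inducing it has the form $b_d=u(p_d)+\rho$, and gives $U=E_\pi[\rho]$ by (11). The smallest nonnegative such array is
$$b(d,\theta)=u_\theta(p_d)-u_\theta(p_{d(\theta)}).$$
It lies strictly below $y$, vanishes exactly where $d=d(\theta)$, and gives $U=R(p)$.

For small $\delta$, then, $b^\delta$ is this contract for $p^\delta$, and $p^\delta$ is a local maximizer of $W-\delta R$. The first-order condition says that $y-b^\delta-\delta\Gamma$ depends only on the state.

*Step 4: these contracts are not truncated linear.* Suppose $b^\delta$ satisfies (5) with $\alpha\le1$. Put $w=b^\delta-\ell$ and $\mu=(1-\alpha)/\delta\ge0$. Then $w\ge0$, and $w(d,\theta)=0$ unless $d=d(\theta)$. By Step 3 there are functions $A$ and $h$ with
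$$w/\delta=\mu(y-M)-\Gamma+A(\theta)+h(d).\tag{14}$$

We first bound $\mu$. By (11), $x^2\cdot u(x^2)>0>\pi\cdot u(x^2)$. So there are states $\theta_+$ and $\theta_-$ at which $u(x^2)$ is positive and negative, respectively. Then $w(2,\theta_+)=w(3,\theta_-)=0$, and (14) gives
$$0\le\frac{w(3,\theta_+)-w(2,\theta_+)+w(2,\theta_-)-w(3,\theta_-)}{\delta}\le-2\mu\sigma+4B.$$
Hence $\mu\le2B/\sigma$.

Next, (14) gives $|A(\theta)+h(d)|\le B+\mu M$ whenever $d\in\{2,3\}$ and $d\ne d(\theta)$. In state $i$ this applies to both decisions, so $|h(2)-h(3)|\le2(B+\mu M)$. In each of the states $j$ and $l$ it applies to one of them, so $|A(j)-A(l)|\le4(B+\mu M)$.

Finally, $w(1,j)=w(1,l)=0$. Therefore
$$|\Gamma(1,j)-\Gamma(1,l)|\le4B+6\mu M\le4B+12BM/\sigma,$$
contradicting (13). Every feasible profile with the same utilities also maximizes $W-\delta U$, so the argument covers all of them. ∎

## 5 An example with two states and two decisions

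Return to the problem in the introduction, with $c=I$. We compare the principal's preferred Pareto optimal profiles at two capacities. In CR's terms, the agent's reservation utility is held at zero; the utility he actually receives may vary.

**Proposition 4.** *Fix $1/3\le t_1<t_2$. For all sufficiently large $L$, the principal's preferred profiles at capacities $t_1/L$ and $t_2/L$ are informative. Each has a unique piece rate satisfying (1) and (2), and the piece rate is strictly lower at the higher capacity.*

*Proof.* Write $q=p(d_1)$, $x=p(\theta_2|d_1)$ and $z=p(\theta_2|d_2)$. Expected output is $L+Lq(2x-1)$. Define
$$K(x)=x\log 3x+(1-x)\log\frac{3(1-x)}2,\qquad A(x)=\frac{2x-1}{K(x)},\qquad R(x)=\frac23\log\frac{2}{3(1-x)}.$$
The cost is $qK(x)+(1-q)K(z)$.

Let $X(t)$ be the set of maximizers of $tA-R$ on $[1/2,1)$. For $t\ge1/3$ the maximum is positive, since at $x=2/3$ the function equals $t/\log2-\frac23\log2>0$. The function is negative at $1/2$ and tends to $-\infty$ at $1$. So $X(t)$ is a nonempty compact subset of $(1/2,1)$.

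*Step 1: the limit of the optimal experiments.* Let $k=t/L$. A feasible profile with $V>L$ has $x>1/2$ and $qK(x)\le t/L$. By (7), its expected payment is at least $R(x)$. Hence
$$V-L\le tA(x)-R(x).$$

Conversely, fix $x\in(1/2,1)$ and $t'\in(0,t)$, and take $q=t'/(LK(x))$. Then $z=1/3+O(1/L)$ and $c=t'/L+O(1/L^2)$, which is less than $k$ for large $L$. The cheapest contract is
$$b(d_2,\theta_1)=\log\frac{1-z}{1-x},\qquad b(d_1,\theta_2)=\log\frac xz,\qquad b(d_1,\theta_1)=b(d_2,\theta_2)=0.\tag{15}$$
It is at most $y$ for large $L$, and it gives $V-L\to t'A(x)-R(x)$.

It follows that, along the principal's preferred profiles, $q\to0$, $z\to1/3$, and the distance from $x$ to $X(t)$ tends to zero. For large $L$ their contract is (15), and its two positive payments are strictly below output.

*Step 2: the piece rate.* By (2), $\lambda(d_1,\theta_1)=2\nu/3$, $\lambda(d_2,\theta_2)=\nu/3$, and the other multipliers vanish. Put $N=2\nu/(3q)$. Use (10), and subtract the two equations (1) in each state:
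$$\log\frac{1-z}{1-x}=\alpha L-N\Big(\frac{x}{1-x}+O(q)\Big),\qquad \log\frac xz=\alpha L-N\big(1+O(q)\big).$$
The $O(q)$ coefficients depend only on $p$. Since $x$ stays away from $1/2$ and $1$, this linear system has a unique, bounded solution $(\alpha L,N)$.

Multiply the second equation by $x$ and subtract $1-x$ times the first. This gives $(2x-1)\alpha L=K(x)+o(1)$, so $\alpha L=1/A(x)+o(1)$.

*Step 3: comparing capacities.* Let $x_1\in X(t_1)$ and $x_2\in X(t_2)$. Adding the two optimality inequalities gives $A(x_2)\ge A(x_1)$. If equality held, $x_1$ would be optimal for both problems. Then $t_1A'(x_1)=R'(x_1)=t_2A'(x_1)$, which is impossible because $R'>0$.

By compactness, $\min_{X(t_2)}A>\max_{X(t_1)}A$. Step 2 now gives the result. ∎

Thus the monotonicity asserted by CR does not hold in general for distorted contracts.

## 6 Discussion

### 6.1 Costs that are not posterior separable

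Proposition 3(b) needs posterior separability. Consider the regular cost $c=I+I^2$. Its uninformative and undistorted optima are truncated linear.

For a distorted optimum we have $b=\rho+(1+2I)\nabla I$. With $\phi=\nu p-\lambda$,
$$H\phi=(1+2I)\,\nabla^2I\,\phi+m(b-\rho),\qquad m=\frac{2\,\phi\cdot b}{(1+2I)^2}.$$
By (2), $m\ge0$. Moving $mb$ to the left of (1) and using (10) gives a truncated linear contract with piece rate $\alpha/(1+m)$.

### 6.2 Restricting the decisions

In case (i) of Proposition 1, the contract is $\alpha y-\beta$ at the outcomes that occur, and unused decisions can be left unpaid. This resembles the restricted investment contracts of Carroll (2019).

Proposition 1 does not say which decisions to use, and Proposition 2(b) takes their frequencies as given. The next result shows that no polynomial-time test can complete these conditions unless P = NP. Gan, Han, Wu and Xu (2022) show that information acquisition can already be hard for a single decision maker with a general cost. Here the agent's problem is an explicit convex program, and the hardness comes from his rent.

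**Proposition 5.** *Let the cost be mutual information in bits, the prior uniform, and $k=\infty$. Given integer outputs written in binary, it is coNP-hard to decide whether a given feasible profile is Pareto optimal.*

*Proof.* Logarithms are to base 2. We reduce from Set Cover (Karp 1972). Given sets $E_1,\dots,E_m$ whose union has $N$ elements, and an integer $1\le K\le N$, it asks whether at most $K$ of the sets cover the union.

The states are the $N$ elements, one state $s_j$ for each set, and $N-K$ common states. Let $n$ be their number. We may assume $n\ge10$. Put $T=2Nn^3$, $L=2^T$ and $G=T+n^3$.

Decision $0$ yields $2L$ in every state. The *bad* states for decision $j\ge1$ are $s_j$ and the common states. Decision $j$ yields $2L+G$ on $E_j$, yields $L$ in its bad states, and yields $2L$ otherwise. The profile to be tested pays nothing and always takes decision $0$. It has $(U,V)=(0,2L)$.

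*Suppose there is no cover of size at most $K$.* In a feasible profile, let $J$ be the set of used decisions whose conditional expected output exceeds $2L$. If $J$ is empty, then $W\le2L$, and the profile is no improvement.

Otherwise, suppose the sets in $J$ cover $C$ elements. Adding one set for each remaining element gives a cover, so $|J|+N-C\ge K+1$. Hence at least $C+1$ states are bad for some $j\in J$. Each such state has posterior below $G/L$ after that decision, so (7) is at least $T-\log(Gn)>0$ there. Expected output is at most $2L+GC/n$. Therefore
$$n(V-2L)\le GC-(C+1)\big(T-\log(Gn)\big)\le-T/2+n\log(Gn)<0.$$
The tested profile is Pareto optimal.

*Suppose $J$ is a cover of size at most $K$.* Assign to each element a decision in $J$ that covers it, and assign decision $0$ to all other states. In each state, give every other decision in $J\cup\{0\}$ probability $1/L$ if the state is bad for it, and $1/T^2$ otherwise. The assigned decision receives the remaining probability.

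Then (7) is at most $T$ in the at most $N$ states that are bad for some member of $J$. It is at most $2\log T$ in the other states. The cheapest contract pays at most $T+\log n\le L$, so it respects the liability limits.

The cost is at most $\log n$, and expected output is at least $2L+GN(1-n/T^2)/n-n$. Since $GN=NT+T/2$, (6) gives
$$V-2L\ge\frac T{2n}-1-n-2\log T-\log n>0.$$
As $U\ge0$, this profile is a Pareto improvement. ∎

## 7 Conclusion

For regular costs, every Pareto optimal contract decomposes into a multiple of output, a state-dependent transfer and a distortion at the outcomes that occur. Among smooth posterior separable costs with at least three states, the truncated linear form identifies mutual information, and both qualifications are needed. The piece rate need not rise with capacity, because the agent's rent can act as a fixed cost. Under mutual information, the conditions for a distorted contract are sufficient given the decision frequencies, while the unrestricted problem is computationally hard.

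## Appendix: Results used in Lemma 1 and Proposition 1

**Theorem A.1** (Rockafellar 1970, Theorems 28.1 and 28.2). *Let $h$ be concave and $c$ convex, both finite on a convex set $C$, and let $k\in\mathbb R$. Suppose $c<k$ somewhere in $C$. If $\bar x$ maximizes $h$ over $\{x\in C:c(x)\le k\}$, there is $\mu\ge0$ with $\mu(k-c(\bar x))=0$ such that $\bar x$ maximizes $h-\mu c$ over $C$.*

For a closed set $G$, a *regular normal* at a point is a vector whose inner product with every tangent vector there is nonpositive. The *normal cone* $N_G(z)$ consists of the limits of regular normals at points of $G$ converging to $z$.

For convex sets this is the usual normal cone. For $\{(t_1,t_2)\in\mathbb R_+^2:t_1t_2=0\}$ at the origin, it is the union of $\mathbb R_-^2$ and the two coordinate axes. The normal cone to a product is the product of the normal cones (Rockafellar and Wets 2009, Proposition 6.41).

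**Theorem A.2** (Rockafellar and Wets 2009, Theorems 6.12 and 6.14). *Let $h$ and $\Phi$ be continuously differentiable near $\bar x$, and let $G$ be closed. If $\bar x$ locally maximizes $h$ subject to $\Phi(x)\in G$, there are $a\ge0$ and $v\in N_G(\Phi(\bar x))$, not both zero, such that $a\nabla h(\bar x)=\nabla\Phi(\bar x)^{\top}v$.*

If the constraint qualification of their Theorem 6.14 holds, this is true with $a=1$. Its failure is the same statement with $a=0$. In Proposition 1, the component of $v$ at each outcome is $-(\zeta,\lambda)$.
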